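# The Price of Term-by-Term Thresholding for Expected Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected persistence diagram describes the average topology of random data. Häberle, Bravi and Monod estimate it from $N$ diagrams with Haar wavelets and threshold the coefficients to obtain a sparse representation. We determine what thresholding costs in the transport metric $\mathrm{OT}_1$ over their model, with persistence exponent $0\le s<1$. We consider estimators that apply a deterministic monotone shrinkage rule to each detail coefficient. We require them to keep at most $N^\gamma$ coefficients on average, for a fixed $\gamma\in[0,1)$, when each diagram is a single uniform point. In the Haar basis, the best worst-case risk has exact order $(\log N)^{3/2}/\sqrt N$, so no such rule attains the previously claimed rate $\log N/\sqrt N$. Over all orthonormal bases and tight frames with mean-zero detail functions, the exact order is $\log N/\sqrt N$, and wavelets with two vanishing moments attain it. Selecting Haar coefficients jointly gives the same sparsity with risk $O(\sqrt{\log N/N})$.

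**Keywords:** Minimax lower bounds; wavelet thresholding; tight frames; optimal transport; persistence measures.

## 1 Introduction

Persistent homology records the scales at which topological features of a dataset appear and disappear. Its output, the *persistence diagram*, can be viewed as a measure on a half-plane. For random data this measure is random, and its mean is the *expected persistence diagram* (EPD) of Chazal and Divol (2019).

The average of $N$ observed diagrams estimates the EPD well, but it stores every observed point. Häberle, Bravi and Monod (2024), henceforth HBM, therefore expand the average in Haar wavelets and delete the small coefficients. They state that the risk of the result in the loss $\mathrm{OT}_p^p$ is $O(\log N/\sqrt N)$ for diagrams of bounded mass, and they raise the question of other wavelets.

In this paper, we ask how well any choice of thresholds, in any basis, can do. The delicate case is $p=1$. We impose sparsity at just one distribution, whose EPD is flat, so that every retained detail coefficient is noise. If at most $N^\gamma$ coefficients are retained there on average, with $0\le\gamma<1$, the answer in the model of Section 3.1 is as follows.

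| Estimator | Best worst-case $\mathrm{OT}_1$ risk |
|---|---|
| Term by term, Haar basis | $\asymp(\log N)^{3/2}/\sqrt N$ |
| Term by term, best basis or tight frame of mean-zero functions | $\asymp\log N/\sqrt N$ |
| Joint selection, Haar basis | $O(\sqrt{\log N/N})$ |

Wavelets with two vanishing moments attain the second line. They beat Haar wavelets although the model assumes no smoothness. The reason is that a linear function has Haar coefficients at every level, which lets the thresholding biases of different levels add up. We also show that the thresholds of HBM miss their stated rate by a power of $N$ when $p<(1+\sqrt5)/2$. For $p>1$ and bounded mass, other thresholds lose no logarithm at all.

The framework is due to Divol and Lacombe (2021), who prove a minimax lower bound of order $N^{-1/2}$. The upper bound $\log N/\sqrt N$ at $p=1$ also appears in the recent work of Pegoraro and Beraha (2026). For ordinary densities, Uppal et al. (2019) and Niles-Weed and Berthet (2022) study wavelet estimators in transport losses and leave logarithmic gaps in the plane. The closest lower bound we know is that of Cai (2008): in a fixed basis and under squared $L^2$ loss, coordinatewise rules pay a logarithm for adaptation. Like Cai, we use the principle of Brown and Low (1996) that doing very well at one parameter is costly nearby. Transport loss does not split over coordinates, however, and our bounds must combine many scales in an arbitrary frame. For this we adapt the stopping construction behind the matching theorem of Ajtai et al. (1984); see Talagrand (2014). Lee et al. (2026) also combine scales, in a lower bound for Wasserstein testing.

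Section 2 collects background. Section 3 proves the lower bounds and the matching upper bounds. Section 4 treats particular thresholds and Vietoris–Rips diagrams, and Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Persistence Measures

A persistence measure is a nonnegative Radon measure on $\Omega=\{(t_1,t_2):t_1<t_2\}$. Diagrams are the integer-valued ones. The quantity $\mathrm{OT}_p^p(\mu,\nu)$ is the least cost of transporting $\mu$ to $\nu$ with cost $\|x-y\|_2^p$, when the diagonal may supply or absorb any amount of mass. Other ground norms change only constants. For a law $P$ on persistence measures, the EPD is $\mathbf E(P)(A)=\mathbb E[\mu(A)]$, where $\mu\sim P$.

As in HBM, all measures live on a square with one side on the diagonal. We normalize it to $S=[0,1]^2$, with coordinates $(u,v)$ in which $v$ is the distance to the diagonal. We write $A_k=\{2^{-k-1}<v\le2^{-k}\}$ for $k\ge0$.

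**Signed estimators.** Thresholding can produce negative values, so we use the dual form of $\mathrm{OT}_1$. Let $\mathcal G$ be the set of 1-Lipschitz functions on $S$ that vanish at $v=0$. For a finite signed measure $\rho$, put
$$\|\rho\|_*=\sup_{g\in\mathcal G}\int g\,\mathrm d\rho .$$
Kantorovich–Rubinstein duality, with the diagonal collapsed to a point, gives $\mathrm{OT}_1(\mu,\nu)=\|\mu-\nu\|_*$ for finite nonnegative measures. We identify densities with measures and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(S)$.

### 2.2 Wavelets

**Definition 1 (Wavelet basis).** A *wavelet basis* is an orthonormal basis $\{1\}\cup\bigcup_{j\ge0}\mathcal W_j$ of $L^2(S)$ with the following properties, for some constants $K_1,K_2$. Each $\psi\in\mathcal W_j$ satisfies $|\psi|\le K_12^j$ and vanishes outside a disc $D_\psi$ of radius $K_12^{-j}$. No point lies in more than $K_2$ discs of one level. The basis has *two vanishing moments* if all but finitely many $\psi$ are orthogonal to the affine functions.

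It follows that $|\mathcal W_j|\le C4^j$ and $\|\psi\|_1\le C2^{-j}$. In the Haar basis, $\mathcal W_j$ has three functions for each dyadic square of side $2^{-j}$, with values $\pm2^j$ on its quarters. Bases with two vanishing moments include the boundary-corrected Daubechies wavelets of order at least two (Cohen et al., 1993) and the piecewise linear wavelets of Alpert (1993). Let $\Pi_J$ be the projection onto the constants and the levels $j<J$. The following estimates are standard.

**Lemma 2 (Coefficients of Lipschitz functions).** *For every wavelet basis and every 1-Lipschitz $g$ on $S$,*
$$|\langle g,\psi\rangle|\le C4^{-j}\quad(\psi\in\mathcal W_j),\qquad |g-\Pi_Jg|\le C2^{-J}. \tag{1}$$
*The second bound holds outside a null set independent of $g$. With two vanishing moments, also*
$$\sum_j4^j\sum_{\psi\in\mathcal W_j}\langle g,\psi\rangle^2\le C. \tag{2}$$

*Proof.* Since $\psi$ has mean zero, $|\langle g,\psi\rangle|\le C2^{-j}\|\psi\|_1$. Summing the levels $j\ge J$ gives the second bound almost everywhere. One null set suffices because the 1-Lipschitz functions are separable in the uniform norm.

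For (2), subtract a constant and extend $g$ to $\mathbb R^2$ with bounded $H^1$ norm. Given $j$, write $g=g_1+g_2$, where $g_1$ contains the frequencies $|\omega|\le2^j$. If $\psi$ annihilates affine functions, Poincaré's inequality gives $\langle g_1,\psi\rangle^2\le C16^{-j}\int_{D_\psi}|\nabla^2g_1|^2$. Together with Bessel's inequality for $g_2$, this yields
$$\sum_{\psi\in\mathcal W_j}\langle g,\psi\rangle^2\le C\int\min(1,16^{-j}|\omega|^4)\,|\hat g(\omega)|^2\,\mathrm d\omega .$$
Multiplying by $4^j$ and summing gives at most $C\int|\omega|^2|\hat g|^2\le C$. The finitely many remaining levels are covered by (1). ∎

## 3 Minimax Rates for Term-by-Term Estimation

### 3.1 Framework

We observe i.i.d. measures $\mu_1,\dots,\mu_N\sim P$, with $N\ge3$, and write $\bar\mu_N$ for their average.

**Definition 3 (Model).** Fix $0\le s<1$ and $B\ge2$. The class $\mathcal P_s$ consists of the laws $P$ such that $\int v^s\,\mathrm d\mu\le1$ almost surely and $\mathbf E(P)$ has a density bounded by $B2^{ks}$ on each $A_k$. The *risk* of an estimator is $\mathcal R(\tilde f,P)=\mathbb E\|\tilde f-\mathbf E(P)\|_*$.

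This is the model of HBM (Theorem 9), with their parameters $R$ and $M$ set to one. For a probability density $f$ on $S$, let $P_f$ be the law of the one-point diagram $\delta_X$ with $X\sim f$, and let $\mathbb E_f$ be the corresponding expectation. Then $P_f\in\mathcal P_s$ whenever $f\le2$. We call $P_1$ the *flat law*.

**Definition 4 (Term-by-term estimator).** A *shrinkage rule* is an odd nondecreasing function $\eta$ with $|\eta(t)|\le|t|$. Let $(e_i)_{i\in\mathcal I}$ be a finite family of mean-zero Borel functions in $L^2(S)$ such that
$$\sum_i\langle w,e_i\rangle^2\le\|w\|_2^2\qquad\text{for all }w\in L^2(S). \tag{3}$$
A *term-by-term estimator* has the form
$$\tilde f=\hat a+\sum_{i\in\mathcal I}\eta_i(\hat\beta_i)\,e_i,\qquad\hat\beta_i=\int e_i\,\mathrm d\bar\mu_N, \tag{4}$$
where $\hat a$ is any real statistic and the $\eta_i$ are shrinkage rules. The family and the rules are deterministic and may depend on $N$.

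We measure sparsity under the flat law, through
$$\operatorname{size}(\tilde f)=\mathbb E_1\#\{i:\eta_i(\hat\beta_i)\ne0\},\qquad \operatorname{noise}(\tilde f)=\sum_i\mathbb E_1\min\{1,N\eta_i(\hat\beta_i)^2\}.$$
Always $\operatorname{noise}(\tilde f)\le\operatorname{size}(\tilde f)$. For orthonormal families, also $\operatorname{noise}(\tilde f)\le N\,\mathbb E_1\|\tilde f-1\|_2^2$. A bound on the noise therefore follows either from sparsity or from accuracy in $L^2$.

Let $\mathcal R_{\rm all}(N,m)$ be the infimum of $\sup_{P\in\mathcal P_s}\mathcal R(\tilde f,P)$ over term-by-term estimators of size at most $m$. Define $\mathcal R_{\rm Haar}(N,m)$ in the same way, with the $e_i$ restricted to distinct Haar wavelets. Throughout,
$$m\ge1,\qquad L=\log(N/m).$$
The positive constants $c,C$ and the large constant $L_0$ may depend on $s$, $B$ and a fixed wavelet basis, but not on $N$, $m$ or the rules.

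**Theorem 5 (The price of thresholding).** *If $L\ge L_0$, then*
$$cL^{3/2}\le\sqrt N\,\mathcal R_{\rm Haar}(N,m)\le C\big(L^{3/2}+\sqrt{\log N}\big),$$
$$cL\le\sqrt N\,\mathcal R_{\rm all}(N,m)\le C\big(L+\sqrt{\log N}\big).$$

This follows from Theorems 7, 10 and 14 below. Taking $m=N^\gamma$ gives the first two lines of the table. The theorem also shows that a term-by-term Haar estimator with worst-case risk $O(\log N/\sqrt N)$ must retain at least $N\exp(-O((\log N)^{2/3}))$ coefficients of pure noise. The data themselves consist of only $N$ points.

**Remark 6 (Scope of the assumptions).** Definition 4 includes hard and soft thresholding, with a different threshold for every coefficient. Condition (3) holds for any subfamily of an orthonormal basis or of a normalized tight frame. In particular, it covers the averaging over shifts of Coifman and Donoho (1995). Thresholds chosen from the data are not covered.

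### 3.2 A Lower Bound for Haar Wavelets

**Theorem 7 (Haar wavelets).** *Let $\tilde f$ be a term-by-term Haar estimator with $\operatorname{noise}(\tilde f)\le m$.*

*(i) If $L\ge L_0$, there is a smooth probability density $f$ with $\|f-1\|_\infty\le1/2$ and $\mathcal R(\tilde f,P_f)\ge cL^{3/2}/\sqrt N$.*

*(ii) Let $\alpha\in\mathbb N$ and $m=N^\gamma$, with $0\le\gamma<1/(\alpha+1)$. For $N\ge N_0(\alpha,\gamma)$, there is a probability density $f$ with $\|f-1\|_{C^\alpha(S)}\le1/2$ and $\mathcal R(\tilde f,P_f)\ge c_{\alpha,\gamma}(\log N)^{3/2}/\sqrt N$.*

To prove this, we first show that a rule which suppresses noise also suppresses signals of size $\sqrt{L/N}$. In the lemma, $L$ is a free parameter.

**Lemma 8 (One coefficient).** *Let $20\le L\le\log N$. Let $e$ have mean zero, $\|e\|_2=1$ and $\|e\|_\infty^2\le N/L$. Let $f=1+h$ be a probability density with*
$$\|h\|_\infty\le\tfrac12,\qquad|\langle h,e\rangle|\le\tfrac1{120}\sqrt{L/N}. \tag{5}$$
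*For a shrinkage rule $\eta$, put $\hat\beta=\int e\,\mathrm d\bar\mu_N$ and $d=\mathbb E_1\min\{1,N\eta(\hat\beta)^2\}$. Then*
$$N\,\mathbb E_f\,\eta(\hat\beta)^2\le L\mathrm e^{L/2}d+C\mathrm e^{-cL}.$$

*Proof.* The variable $Z=\sqrt N\hat\beta$ is a sum of $N$ independent terms bounded by $L^{-1/2}$. Put $\lambda=\sqrt L/60$.

Under $P_1$, split the terms into $k=\lfloor L/10\rfloor$ blocks of at least $N/(2k)$ terms each. A block sum $Y$ is centered, with variance $y^2\ge1/(2k)\ge1/L$. Hence $\mathbb EY^4\le3y^4+y^2/L\le4y^4$. Hölder's inequality gives $\mathbb E|Y|\ge y/2$, so $\mathbb EY_+\ge y/4$. By Cauchy–Schwarz, $\mathbb P(Y\ge y/8)\ge1/64$. Requiring this of every block gives
$$\mathbb P(Z\ge\lambda)\ge64^{-k}\ge\mathrm e^{-L/2}.$$
Let $z=N\eta(\lambda/\sqrt N)^2$, so that $z\le L$. By monotonicity, $d\ge\mathrm e^{-L/2}\min(1,z)\ge\mathrm e^{-L/2}z/L$.

Under $P_f$, we have $|\mathbb EZ|\le\lambda/2$, $\operatorname{Var}Z\le3/2$ and $\mathbb EZ^4\le CL^2$. Bernstein's inequality gives $\mathbb P(|Z|>\lambda)\le2\mathrm e^{-\lambda^2/16}$. The claim follows from $N\eta(\hat\beta)^2\le z+Z^2\mathbf 1_{\{|Z|>\lambda\}}$ and Cauchy–Schwarz. ∎

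We now place such signals at many levels, all moving mass in the same direction.

*Proof of Theorem 7.* We treat both parts together, taking $\alpha=0$ in part (i). In this proof only, let $L=\log(N^{1/(\alpha+1)}/m)$. Let $j_0$ be the least integer with $4^{j_0}\ge m\mathrm e^{2L/3}$, and $j_1$ the greatest with $4^{j_1}\le m\mathrm e^{5L/6}$. For large $L$, we have $j_1-j_0-2\ge cL$.

**Step 1 (The test function).** On each dyadic square $Q$ of side $2^{-j_0-1}$, put $g=\pm\operatorname{dist}(\cdot,\partial Q)$, with chessboard signs. Then $g\in\mathcal G$, and $g$ is orthogonal to the constants and to $\mathcal W_j$ for $j<j_0$. Call a dyadic square *good* if $g$ is affine on it. Its gradient there is a unit vector parallel to an axis. For $j\ge j_0+3$, at least half of the squares of side $2^{-j}$ are good, since only those cut by a diagonal of some $Q$ are not.

**Step 2 (The density).** Fix $\theta\in C_c^\infty((0,1)^2)$ with $\int\theta=0$ and $\int u\theta=1$. For a good square $Q$ of side $2^{-j}$, let $\Phi_Q:Q\to S$ be a similarity that sends the direction of $\nabla g$ to the positive $u$-direction. Put $\theta_Q=2^j\theta\circ\Phi_Q$ on $Q$, and zero elsewhere. Then $\langle\theta_Q,g\rangle=4^{-j}$. Define
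$$h=\sigma\sum_{j=j_0+3}^{j_1}\ \sum_{Q\text{ good of side }2^{-j}}\theta_Q,\qquad\sigma=\varepsilon\sqrt{L/N},$$
and let $f=1+h$. Each level contributes at least $\sigma/2$ to $\langle f,g\rangle$, so
$$\langle f,g\rangle\ge c\sigma L. \tag{6}$$

Consider a Haar wavelet $\psi\in\mathcal W_{j'}$. It is orthogonal to every $\theta_Q$ of level $j>j'$. At each level $j\le j'$ it overlaps at most one $\theta_Q$, and $|\langle\theta_Q,\psi\rangle|\le C4^{j-j'}$ by (1). Thus $|\langle h,\psi\rangle|\le C\sigma$. Moreover,
$$\|h\|_{C^\alpha}\le C_\alpha\sigma2^{j_1(\alpha+1)}\le C_\alpha\sqrt L\,\mathrm e^{-L/12}.$$
Fix a small absolute constant $\varepsilon$. For large $L$, we then have $\|h\|_{C^\alpha}\le1/2$, and (5) holds for every Haar wavelet.

**Step 3 (The estimator misses the perturbation).** Set $\eta_\psi=0$ for the wavelets that $\tilde f$ does not use. Suppose $j\ge j_0$ and $4^j\le N/L$. By (1), Cauchy–Schwarz and Lemma 8,
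$$\sum_{\psi\in\mathcal W_j}|\langle g,\psi\rangle|\,\mathbb E_f|\eta_\psi(\hat\beta_\psi)|\le\frac C{\sqrt N}\big(4^{-j}L\mathrm e^{L/2}m+\mathrm e^{-cL}\big)^{1/2}\le\frac{C\mathrm e^{-c'L}}{\sqrt N}.$$
There are at most $\log(N/m)$ such levels. For the finer levels, we use $\mathbb E_f|\eta_\psi(\hat\beta_\psi)|\le\frac32\|\psi\|_1$. In any wavelet basis, this gives
$$\sum_{j\ge J}\sum_{\psi\in\mathcal W_j}|\langle g,\psi\rangle|\,\mathbb E_f|\eta_\psi(\hat\beta_\psi)|\le C2^{-J}. \tag{7}$$
Combining these bounds with (6),
$$\sqrt N\,\mathcal R(\tilde f,P_f)\ge\sqrt N\,\mathbb E_f\langle f-\tilde f,g\rangle\ge cL^{3/2}-C\log(N/m)\,\mathrm e^{-c'L}-C\sqrt L .$$
In part (i), $\log(N/m)=L$. In part (ii), $L=(\frac1{\alpha+1}-\gamma)\log N$. In both cases the first term dominates. ∎

### 3.3 Lower Bounds for Other Bases and Frames

We give two results. The first uses one-point diagrams and the weaker hypothesis on the noise. The second allows every family in Definition 4, but its unfavorable laws are supported on persistence measures that are not diagrams.

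**Theorem 9 (Orthonormal systems).** *Let $\tilde f$ be a term-by-term estimator with $\operatorname{noise}(\tilde f)\le m$, and let $L\ge L_0$. Suppose that either*

*(a) the $e_i$ are orthonormal, $|\mathcal I|\le N$ and $\|e_i\|_\infty^2\le N/L$; or*

*(b) the $e_i$ are distinct elements of a fixed wavelet basis.*

*Then $\mathcal R(\tilde f,P_f)\ge cL/\sqrt N$ for some probability density $f$ with $\|f-1\|_\infty\le1/2$.*

**Theorem 10 (Arbitrary frames).** *If $L\ge L_0$, every term-by-term estimator with $\operatorname{size}(\tilde f)\le m$ satisfies $\sup_{P\in\mathcal P_s}\mathcal R(\tilde f,P)\ge cL/\sqrt N$.*

**Constructing a system with martingale gradients.** Cut $S$ along a diagonal into two triangles, forming $\mathcal T_0$. Obtain $\mathcal T_{j+1}$ by cutting each triangle of $\mathcal T_j$ into 25 congruent children, using lines parallel to its sides. Thus $\mathcal T_j$ has $n_j=2\cdot25^j$ triangles, each of area $|T|=1/n_j$.

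The subdivision of a triangle has six interior vertices, and the affine functions form a space of dimension three. Hence some nonzero continuous function on the triangle is affine on each child, vanishes on the boundary, and is orthogonal to all affine functions. Fix one, and let $w_T$ be its copy on $T$, extended by zero and normalized in $L^2$.

If $T'\subsetneq T$, then $w_T$ is affine on $T'$. The $w_T$ are therefore orthonormal, and they have mean zero. By scaling, there is an absolute constant $K$ with
$$\|w_T\|_\infty\le K|T|^{-1/2},\qquad|T|\,\|\nabla w_T\|_\infty\le K. \tag{8}$$
In the next three lemmas, $\mathcal J$ is a set of $J\ge1$ consecutive levels and $\mathcal T=\bigcup_{j\in\mathcal J}\mathcal T_j$.

**Lemma 11 (A stopped test function).** *For $x\in[-1,1]^{\mathcal T}$, there are $\chi_T\in\{0,1\}$, each depending only on the $x_{T'}$ with $T'\supsetneq T$, such that*
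$$g_x=\frac1{5K\sqrt J}\sum_{T\in\mathcal T}\chi_Tx_T|T|\,w_T\in\mathcal G,\qquad\sum_{T\in\mathcal T_j}(1-\chi_T)|T|\le\frac1{16}\quad(j\in\mathcal J).$$

*Proof.* Let $M_j$ be the sum of $x_T|T|\nabla w_T$ over the triangles of $\mathcal T$ of level below $j$. It is constant on each triangle of $\mathcal T_j$. Since $\int_T\nabla w_T=0$, the sequence $(M_j)$ is a vector-valued martingale under Lebesgue measure. Its increments are bounded by $K$.

For $T\in\mathcal T_j$, set $\chi_T=1$ exactly when $|M_{j'}|\le4K\sqrt J$ on $T$ for all $j'\le j$. Kolmogorov's maximal inequality bounds the area of the stopped triangles by $1/16$. The stopped martingale is bounded by $4K\sqrt J+K$, so $|\nabla g_x|\le1$. Finally, $g_x$ is continuous and vanishes on $\partial S$. ∎

The next lemma finds a function that is large at every level of $\mathcal T$ and has only small coefficients in a given system. Its proof is a linear-algebra argument in the spirit of Beck and Fiala (1981).

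**Lemma 12 (Hiding from an orthonormal system).** *For every finite orthonormal family $(e_i)$, there is $x\in[-1,1]^{\mathcal T}$ such that $\xi=\sum_Tx_Tw_T$ satisfies*
$$|\langle\xi,e_i\rangle|\le2\quad\text{for all }i,\qquad\sum_{T\in\mathcal T_j}x_T^2\ge n_j/4\quad\text{for all }j\in\mathcal J.$$

*Proof.* We choose the levels in increasing order. Let $\xi'$ be the sum over the levels below $j$, and assume that all its coefficients $\langle\xi',e_i\rangle$ have modulus at most 2. Call $i$ *frozen* if $|\langle\xi',e_i\rangle|>1$. Since $\|\xi'\|_2^2\le n_j/24$, at most $n_j/24$ indices are frozen.

Let $U$ be the subspace of $\operatorname{span}\{w_T:T\in\mathcal T_j\}$ orthogonal to the frozen $e_i$. Then $\dim U\ge n_j/2$. Choose a vertex $\zeta$ of the polytope
$$\{\zeta\in U:\ |\langle\zeta,w_T\rangle|\le1\text{ for all }T\in\mathcal T_j,\ |\langle\zeta,e_i\rangle|\le1\text{ for all }i\}.$$
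At least $\dim U$ of these constraints are tight at a vertex. Bessel's inequality for the two families gives $2\|\zeta\|_2^2\ge\dim U$. Put $x_T=\langle\zeta,w_T\rangle$ for $T\in\mathcal T_j$. Adding $\zeta$ to $\xi'$ leaves the frozen coefficients unchanged, and the others have modulus at most 2. ∎

*Proof of Theorem 9.* Assume (a). If $f=1+h$ satisfies (5) for every $e_i$, then Lemma 8 gives
$$\mathbb E_f\|\tilde f-\hat a\|_2^2\le L\mathrm e^{-L/2}+C\mathrm e^{-cL}\le C\mathrm e^{-2\kappa L} \tag{9}$$
for an absolute constant $\kappa\in(0,1/4)$.

Let $\mathcal J=\{j:N\mathrm e^{-\kappa L}\le n_j\le N\mathrm e^{-\kappa L/2}\}$, so that $J\ge cL$. Take $x$ and $\xi$ from Lemma 12, and put $h=\sigma\xi$ with $\sigma=\sqrt{L/N}/240$. By (8), $\|h\|_\infty\le C\sqrt L\,\mathrm e^{-\kappa L/4}\le1/2$, so (5) holds. Lemmas 11 and 12 give
$$\langle f,g_x\rangle=\frac\sigma{5K\sqrt J}\sum_T\chi_Tx_T^2|T|\ge\frac{\sigma\sqrt J}{5K}\Big(\frac14-\frac1{16}\Big)\ge\frac{cL}{\sqrt N}.$$
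On the other hand, $g_x$ has mean zero and $\|g_x\|_2^2\le C\sum_{j\in\mathcal J}n_j^{-1}\le C\mathrm e^{\kappa L}/N$. By (9), $\mathbb E_f|\langle\tilde f,g_x\rangle|\le C/\sqrt N$. This proves the claim under (a).

Under (b), delete the levels with $K_1^24^j>N/L$. The remaining estimator satisfies (a) when $L_0$ is large. By (7), the deleted terms contribute at most $C\sqrt{L/N}$ to $\mathbb E_f|\langle\tilde f,g_x\rangle|$. ∎

A general frame element may be unbounded, so Lemma 8 does not apply to it. We use instead that a function which rarely passes its threshold has a small projection on the $w_T$. Let $\Pi$ be the projection onto $\operatorname{span}\{w_T:T\in\mathcal T\}$.

**Lemma 13 (Rarely active coefficients).** *Let $L_0\le L\le\log N$, and let $n_j\le N$ for $j\in\mathcal J$. Let $\|e\|_2\le1$ and $\tau\geq0$. Suppose that, under $P_1$, the event $|\int e\,\mathrm d\bar\mu_N|>\tau$ has probability at most $\pi\le\mathrm e^{-L/2}$. Then*
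$$\|\Pi e\|_2^2\le C\,(N\tau^2/L+\pi).$$

*Proof.* Let $Y_r=e(X_r)-e(X_r')$ for $r\le N$, with all points independent and uniform, and let $t=2N\tau$. Then $\mathbb P(|\sum_rY_r|>t)\le2\pi$. By Lévy's inequalities (Ledoux and Talagrand, 1991), the largest $|Y_r|$ and the largest modulus of a partial sum each exceed $t$ with probability at most $4\pi$. In particular,
$$\mathbb P(|Y_1|>t)\le8\pi/N. \tag{10}$$
Put $Y_r'=Y_r\mathbf 1_{\{|Y_r|\le t\}}$ and $\Sigma_k=\sum_{r\le k}Y_r'$. Then $\mathbb P(\max_k|\Sigma_k|>t)\le8\pi\le\mathrm e^{-L/4}$. We claim that
$$\mathbb E(Y_1')^2\le CN\tau^2/L. \tag{11}$$

This is trivial if $t=0$. Otherwise we use the iteration of Hoffmann-Jørgensen, restarting the walk each time it has moved by more than $t$. Each such move has size at most $2t$, so $\mathbb P(|\Sigma_N|>2kt)\le\mathrm e^{-kL/4}$. With $\vartheta=L/(16t)$, the symmetry of $Y_1'$ gives
$$\Big(1+\tfrac12\vartheta^2\,\mathbb E(Y_1')^2\Big)^N\le\mathbb E\,\mathrm e^{\vartheta\Sigma_N}\le\sum_{k\ge0}\mathrm e^{(k+1)L/8-kL/4}\le\mathrm e^L.$$
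Hence $\vartheta^2\,\mathbb E(Y_1')^2\le4L/N$, which is (11).

Now apply Markov's inequality in the variable $X_1'$ to (10), (11) and $\|e\|_2\le1$. It provides a value $a$ of $e$ such that, with $F=\{|e-a|>t\}$,
$$|a|\le2,\qquad|F|\le32\pi/N,\qquad\|(e-a)\mathbf 1_{F^c}\|_2^2\le CN\tau^2/L.$$
The function $\phi=(e-a)\mathbf 1_F$ has $\|\phi\|_1\le3|F|^{1/2}$. By (8), $\sum_Tw_T^2\le CN$ pointwise, so Minkowski's inequality gives $\|\Pi\phi\|_2^2\le CN\|\phi\|_1^2\le C\pi$. Since $\Pi$ annihilates constants, the lemma follows. ∎

*Proof of Theorem 10.* We choose the density at random and integrate by parts, as in the risk identity of Stein (1981).

**Step 1 (A random density).** Let $\mathcal J=\{j:N\mathrm e^{-L/4}\le n_j\le N\mathrm e^{-L/8}\}$, so that $J\ge cL$. Let the $x_T$ be independent and uniform on $[-1,1]$. For a small constant $\varepsilon$, put
$$f_x=1+\sigma\sum_Tx_Tw_T,\qquad\sigma=\varepsilon\sqrt{L/N}.$$
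By (8), $\|f_x-1\|_\infty\le1/2$. The point mass at the measure $f_x$ therefore belongs to $\mathcal P_s$. Under this law, $\hat\beta_i$ equals
$$b_i=\sigma\sum_Ta_{iT}x_T,\qquad a_{iT}=\langle e_i,w_T\rangle.$$
From now on, expectations are over $x$. Since $\chi_T$ is independent of $x_T$, Lemma 11 gives
$$5K\sqrt J\ \mathbb E\langle f_x,g_x\rangle=\frac\sigma3\,\mathbb E\sum_T\chi_T|T|\ge\frac5{16}\sigma J. \tag{12}$$

**Step 2 (Sorting the indices).** Discard the indices with $\Pi e_i=0$ or $\eta_i\equiv0$, which do not contribute to $\langle\tilde f,g_x\rangle$. Let $\tau_i=\sup\{t\ge0:\eta_i(t)=0\}$. Let $\pi_i$ be the probability under $P_1$ that $|\hat\beta_i|>\tau_i$, so that $\sum_i\pi_i\le m$.

Let $\mathcal I_0$ consist of the indices with $\pi_i>\mathrm e^{-L/2}$ or $N\tau_i^2/L\le\pi_i$. Condition (3) implies $\|e_i\|_2\le1$, so Lemma 13 yields
$$\sum_{i\in\mathcal I_0}\|\Pi e_i\|_2^2\le m\mathrm e^{L/2}+Cm\le CN\mathrm e^{-L/2},\qquad\mathbb Eb_i^2\le C\varepsilon^2\tau_i^2\quad(i\notin\mathcal I_0). \tag{13}$$

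**Step 3 (Integration by parts).** We claim that
$$\mathbb E[\chi_Tx_Ta_{iT}\,\eta_i(b_i)]\le\frac\sigma2\,a_{iT}^2\min\{1,\,3\,\mathbb Eb_i^2/\tau_i^2\}, \tag{14}$$
where the minimum is 1 if $\tau_i=0$. We may assume that $\eta_i$ is Lipschitz. Indeed, $t\mapsto\int_0^1\eta_i((1-\delta y)t)\,\mathrm dy$ is a Lipschitz shrinkage rule vanishing on $(-\tau_i,\tau_i)$. It converges to $\eta_i$ off a countable set as $\delta\to0$, and $b_i$ is bounded and has a density.

Integrate by parts in $x_T$. Since $\eta_i'\ge0$, the left side of (14) is
$$\sigma a_{iT}^2\,\mathbb E\Big[\chi_T\,\frac{1-x_T^2}2\,\eta_i'(b_i)\Big]\le\frac\sigma2\,a_{iT}^2\,\mathbb E\,\eta_i'(b_i).$$
The density of $b_i$ is even and log-concave. It is therefore a mixture of uniform densities on intervals $[-W,W]$, with $\mathbb EW^2=3\,\mathbb Eb_i^2$. Thus $\mathbb E\,\eta_i'(b_i)=\mathbb E[\eta_i(W)/W]\le\mathbb P(W\ge\tau_i)$, and (14) follows from Markov's inequality.

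**Step 4 (Summation).** We have $\sum_ia_{iT}^2\le1$ by (3). Also $\sum_T|T|=J$ and $|T|\le\mathrm e^{L/4}/N$. Hence (13) and (14) give
$$5K\sqrt J\ \mathbb E\langle\tilde f,g_x\rangle=\sum_T|T|\sum_i\mathbb E[\chi_Tx_Ta_{iT}\,\eta_i(b_i)]\le C\sigma\big(\varepsilon^2J+\mathrm e^{-L/4}\big).$$
For small $\varepsilon$ and large $L_0$, this is at most $\sigma J/16$. Comparing with (12), we get $\mathbb E\langle f_x-\tilde f,g_x\rangle\ge cL/\sqrt N$. Some $x$ attains at least this average. ∎

### 3.4 Matching Upper Bounds

**Theorem 14 (Hard thresholding).** *Let $L\ge1$. In every wavelet basis, there is a hard thresholding estimator of size at most $m$ with*
$$\sup_{P\in\mathcal P_s}\mathcal R(\tilde f,P)\le C\,\frac{L^{3/2}+\sqrt{\log N}}{\sqrt N}.$$
*If the basis has two vanishing moments, $L^{3/2}$ can be replaced by $L$.*

We require the upper bound of Ajtai et al. (1984) in a version for random measures. The proof follows the negative Sobolev norm approach; compare Bobkov and Ledoux (2021). Write $r_N=\sqrt{\log N/N}$.

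**Lemma 15 (The empirical mean).** *For $P\in\mathcal P_s$, we have $\mathbb E\|\bar\mu_N-\mathbf E(P)\|_*\le Cr_N$.*

*Proof.* First let $\nu$ be a random measure on $S$ with absolutely continuous mean and $V=\mathbb E\nu(S)^2<\infty$. Let $\rho$ be the centered average of $N$ independent copies. Apply Lemma 2 in a basis with two vanishing moments. Almost surely, for all 1-Lipschitz $g$ with $|g|\le2$,
$$\Big|\int g\,\mathrm d\rho\Big|\le2|\rho(S)|+C\Big(\sum_{j<J}4^{-j}\sum_{\psi\in\mathcal W_j}\Big(\int\psi\,\mathrm d\rho\Big)^2\Big)^{1/2}+C2^{-J}|\rho|(S).$$
By Cauchy–Schwarz, $\sum_{\psi\in\mathcal W_j}(\int\psi\,\mathrm d\nu)^2\le C4^j\nu(S)^2$. With $J=\lceil\log_2N\rceil$, the right side therefore has expectation at most $C\sqrt V\,r_N$.

Now tile $A_k$ by $1/\ell$ squares $Q$ of side $\ell=2^{-k-1}$. On each of them, $|g|\le2\ell$ for $g\in\mathcal G$. Also $\mu(Q)\le\ell^{-s}$ and $\mathbb E\mu(Q)\le B\ell^{2-s}$, so $\mathbb E\mu(Q)^2\le B\ell^{2-2s}$. After rescaling, the first part shows that $Q$ contributes at most $C\ell^{2-s}r_N$. The strip contributes at most $C\ell^{1-s}r_N$, which is summable over $k$. ∎

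*Proof of Theorem 14.* Take $\hat a=\bar\mu_N(S)$. Keep the levels with $4^j\le\varepsilon m$ and discard those with $4^j>N/L$. On the remaining levels, of which there are at most $CL$, apply the hard threshold $\tau=A\sqrt{L/N}$.

For a small constant $\varepsilon$, the kept levels contain at most $m/2$ wavelets. On the thresholded levels, $\tau\|\psi\|_\infty\le K_1A$. By Bernstein's inequality, each of these at most $CN$ coefficients survives under $P_1$ with probability at most $2\mathrm e^{-cAL}$, for $A\ge1$. A large constant $A$ makes the size at most $m$.

Let $J$ be the first discarded level, and let $\hat f$ be the unthresholded expansion up to level $J-1$. Since $\langle\hat f,g\rangle=\int\Pi_Jg\,\mathrm d\bar\mu_N$, the bound (1) gives
$$\mathbb E\|\hat f-\bar\mu_N\|_*\le C2^{-J}\,\mathbf E(P)(S)\le C\sqrt{L/N}.$$
Finally, $|\langle\tilde f-\hat f,g\rangle|\le\tau\sum_j\sum_{\psi\in\mathcal W_j}|\langle g,\psi\rangle|$, where $j$ runs over the thresholded levels. The double sum is at most $CL$ by (1). With two vanishing moments, it is at most $C\sqrt L$ by (2) and Cauchy–Schwarz. Lemma 15 completes the proof. ∎

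**Joint selection.** The losses above come from treating the coefficients separately. The standard device of taking the sparsest element of a confidence set avoids them. Let $\mathcal H$ be the countable set of nonnegative finite Haar expansions with rational coefficients. Let $m_P$ be the least number of nonzero detail coefficients of an element of $\mathcal H$ within distance $r_N$ of $\mathbf E(P)$. For the flat law, $m_P=0$.

**Proposition 16 (Joint selection).** *There is an $\mathcal H$-valued estimator that, for every $P\in\mathcal P_s$, has risk at most $Cr_N$ and at most $m_P+1$ nonzero detail coefficients on average.*

*Proof.* Among the elements of $\mathcal H$ within distance $Ar_N$ of $\bar\mu_N$, choose one with the fewest nonzero detail coefficients. Break ties by a fixed enumeration.

Such elements exist when $A\ge3$. To see this, let $\delta$ be the largest power of $1/2$ with $\delta^{1-s}\le N^{-1/2}$. Send the mass in $\{v\le\delta\}$ to the diagonal, and average the rest over dyadic squares of side $\delta$. This costs at most $(1+\sqrt2)\delta^{1-s}$. Rounding gives a candidate with at most $4N^{1/(1-s)}$ coefficients.

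The risk bound follows from Lemma 15. Changing one observation changes $\|\bar\mu_N-\mathbf E(P)\|_*$ by at most $2/N$. For large $A$, McDiarmid's inequality shows that this norm exceeds $(A-1)r_N$ with probability at most $\frac14N^{-1/(1-s)}$. Outside that event, the expansion defining $m_P$ is a candidate. ∎

## 4 Examples

### 4.1 Convergence Rates: Two Threshold Sequences

Here $s=0$, the basis is Haar, and constants may depend on $p$. For a signed estimate of the EPD density $f$, we use the loss $\mathrm{OT}_p^p(\tilde f_+,f+\tilde f_-)$. It agrees with the usual loss when $\tilde f\ge0$, and with $\|\tilde f-f\|_*$ when $p=1$.

**Classical thresholds.** Thresholds of the form used by Donoho et al. (1996) cost nothing when $p>1$.

**Proposition 17 (No logarithm for $p>1$).** *Let $p>1$ and $\hat a=\bar\mu_N(S)$. Apply the hard threshold $\tau_j=A\sqrt{(j+1)/N}$ on the levels with $(j+1)4^j\le N$, and discard the others. For a large constant $A$, the estimator has size at most 1 and expected loss at most $C/\sqrt N$ on $\mathcal P_0$.*

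*Proof.* Bernstein's inequality bounds the size by $\sum_j6\cdot4^j\mathrm e^{-cA(j+1)}\le1$. Lemma 4 of Divol and Lacombe (2021), with the depth sent to infinity, gives for finite measures on $S$
$$\mathrm{OT}_p^p(\mu,\nu)\le C\sum_{n\ge1}2^{-np}\sum_{Q\text{ dyadic of side }2^{-n}}|\mu(Q)-\nu(Q)|.$$
In our case the inner sum is $\|\Pi_nw\|_1$, where $w=\tilde f-f$. The loss is therefore at most
$$C|\langle w,1\rangle|+C\sum_j2^{-j(p+1)}\sum_{\psi\in\mathcal W_j}|\langle w,\psi\rangle|.$$
The first term has expectation at most $C/\sqrt N$. On thresholded levels, $\mathbb E|\langle w,\psi\rangle|\le\sqrt{B/N}+\tau_j$. On discarded levels, $|\langle w,\psi\rangle|\le B2^{-j}\le B\sqrt{(j+1)/N}$. The result follows because $\sum_j2^{-j(p-1)}\sqrt{j+1}$ converges. ∎

**The thresholds of HBM.** Their estimator keeps the averages over the squares that tile each strip $A_k$, up to a cutoff in $k$. It thresholds the finer Haar coefficients at $\tau_j=\tau2^{j/p}j/\sqrt N$, for a fixed $\tau>0$. Their Corollary 12 asserts an expected loss of $O(\log N/\sqrt N)$ on $\mathcal P_0$.

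**Proposition 18 (A polynomial loss).** *For $p\ge1$ and large $N$, this estimator has worst-case expected loss on $\mathcal P_0$ at least $c_\tau(\log N/\sqrt N)^{p^2/(p+1)}$. In particular, the asserted rate fails for $p<(1+\sqrt5)/2$.*

*Proof.* Let $j\ge1$ be the least level with $\tau_j\ge2^{-j}$. Then $2^{-j}\asymp(\log N/\sqrt N)^{p/(p+1)}$. Let $f$ equal 2 on the left half of every dyadic square of side $2^{-j}$ in $A_0$, and zero elsewhere. Let $P$ be the point mass at this measure.

The nonzero coefficients subject to thresholding all lie at level $j$ and have modulus $2^{-j}$. They are deleted, so $\tilde f=\mathbf 1_{A_0}$. A quarter of $A_0$ lies at distance at least $2^{-j-3}$ from both the support of $f$ and the diagonal. The loss is therefore at least $2^{-3-(j+3)p}$. ∎

The discrepancy comes from the bound on $\sum_{j'}2^{j'}\tau_{j'}$ in the proof of that corollary, where the factor $2^{j'}$ is lost. Their theorem on the unthresholded estimator is not affected.

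### 4.2 An Application: Vietoris–Rips Diagrams of Rectangles

All test functions in our lower bounds have mean zero and vanish on $\partial S$. The proofs therefore apply to any subsquare $S'$ of side $\ell$ on which the estimator has the form (4). The flat law is then uniform on $S'$, the unfavorable densities are at most $\frac32\ell^{-2}$, and the lower bounds are multiplied by $\ell$. Taking a dyadic square inside one strip shows that Theorem 7 covers the strip-adapted Haar system of HBM, with any deterministic thresholds.

Now take $S'$ inside the cone $\{0<t_1<t_2<\sqrt2\,t_1\}$. Consider the four vertices of a rectangle with sides $t_1$ and $\sqrt{t_2^2-t_1^2}$. Their Vietoris–Rips filtration has one loop, which is born at $t_1$ and dies at $t_2$. Hence, on such a square, the lower bounds of Theorems 7 and 9 already hold for degree-one diagrams of random four-point clouds in the plane.

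## 5 Discussion

For the loss $\mathrm{OT}_1$ on $\mathcal P_s$, the empirical mean has risk $O(\sqrt{\log N/N})$. Compressing noise by a power of $N$ with term-by-term shrinkage multiplies this rate by $\log N$ in the Haar basis and by $\sqrt{\log N}$ in the best frame. A second vanishing moment gives the whole improvement available from a change of basis. Since one-point diagrams are ordinary samples, Theorems 7 and 9 are also lower bounds for planar density estimation in the 1-Wasserstein distance.

Several questions remain. We do not know whether Theorem 10 holds for every frame when the observations must be diagrams. Our lower bounds do not cover thresholds chosen from the data. The constants are not optimized, so the results say little about small samples. Finally, Proposition 16 is an existence statement, and an efficient algorithm with a comparable guarantee would be useful.
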